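\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1:}}
\newcommand{\cQ}{\mathcal{Q}}
\begin{document}

\title{Stretched random walks: sharp conditions for the localization of their summands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ i.i.d.\ summands with density $c\exp(-g-q)$, where $g$ is convex and superlinear and $q=O(\log g)$, conditioned on their mean exceeding $a_n\to\infty$. Broniatowski and Cao gave sufficient conditions for all the summands to lie within $\epsilon_n$ of $a_n$. For bounded $q$ we obtain a necessary and sufficient condition, valid for every sequence $a_n\to\infty$. For general $q$ we obtain a criterion which contains their theorem. Under their growth assumption on $a_n$, it is optimal for this class of perturbations. When $g$ is locally quadratic near $a_n$ we also find the worst-case width with its exact constant. For Weibull tails of shape $k>1$ and $a_n^k/\log n\to\infty$, the width is of order $a_n^{1-k/2}\sqrt{\log n}$, where the earlier bound was $a_n^{1-k/2}\sqrt{n\log a_n}$.
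\end{abstract}

\section{Introduction}

\subsection{Context and scope}

Let $X,X_1,\dots,X_n$ be i.i.d.\ positive random variables with a light upper tail, let $S_1^n:=X_1+\dots+X_n$, and let $a_n\to\infty$. Put
\[
C:=\{S_1^n>na_n\},\qquad D_n:=\max_{1\le i\le n}|X_i-a_n|,\qquad I:=\{D_n<\epsilon_n\}.
\]
We ask for which widths $\epsilon_n$ one has
\begin{equation}\label{DLP}
\lim_{n\to\infty}P(I\mid C)=1 .
\end{equation}
For a fixed number of summands and a growing level, this property is the \emph{democratic localization} of Frisch and Sornette \cite{FS}; see also \cite{Le} for two summands.

The case $n\to\infty$ was treated by Broniatowski and Cao \cite{BC12,BC14}; our comparisons refer to the statements in \cite{BC12}. They consider densities $c\exp(-g-q)$ with $g$ convex, superlinear and twice differentiable, and with $q=O(\log g)$. Their main result \cite[Theorem 6]{BC12} gives \eqref{DLP} for $\epsilon_n=o(a_n)$ under the three conditions
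\begin{gather}
\log n=O(\log g(a_n)),\label{BC1}\\
n\log g(a_n+\epsilon_n)=o(H_n),\label{BC2}\\
n\bigl(g(a_n+1/g(a_n))-g(a_n)\bigr)=o(H_n),\label{BC3}
\end{gather}
where
\[
H_n:=\min_{\pm}\Bigl[g(a_n\pm\epsilon_n)+(n-1)g\Bigl(a_n\mp\frac{\epsilon_n}{n-1}\Bigr)\Bigr]-ng(a_n).
\]
For $g(x)=x^k$, these conditions ask that $a_n$ grow at least like a power of $n$ and that $\epsilon_n$ be of larger order than $a_n^{1-k/2}\sqrt{n\log a_n}$. The same authors observed in \cite[Remark 5.2]{BC13} that a single summand fluctuates on a much smaller scale, and suggested that the width might be reduced. The Gibbs principles in \cite{BC13,BBC} approximate the conditional law of a fixed number of summands, under regularity conditions on $g$ and $q$ and upper bounds on $a_n$. They do not determine the size of $D_n$.

We prove three results for densities of the same form.
\begin{enumerate}
\item When $q$ is bounded, we compute $P(I\mid C)$ up to $O(n^{-1/2})$, uniformly over large levels and all widths. This gives a necessary and sufficient condition for \eqref{DLP}, with no smoothness assumption on $g$ and no condition on the speed of $a_n$ (Theorem \ref{thmA}).
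\item When $q=O(\log g)$, we replace \eqref{BC1}--\eqref{BC3} by one weaker condition on two chords of $g$. If \eqref{BC1} holds and $\epsilon_n\le a_n/2$, this condition has a converse for every $g$: when it fails, localization at any given smaller multiple of $\epsilon_n$ fails for some admissible $q$ (Theorem \ref{thmB}).
\item When $g$ is locally quadratic, in the sense of Section 2, and $|q|\le(N+o(1))\log g$ with $N>0$, the smallest width which serves for all such $q$ is asymptotically
\[
\frac{\sqrt{2\omega_n}+\sqrt{2\omega_n+2\log n}}{\sqrt{g''(a_n)}},\qquad \omega_n:=2N\log g(a_n)
\]
(Theorem \ref{thmC}).
\end{enumerate}

The first result follows a classical route, namely exponential tilting combined with a local limit theorem; see Diaconis and Freedman \cite{DF}. For integer variables and a bounded level, the comparison between conditioned maxima and maxima of tilted samples is well known in the theory of random allocations \cite{Ja}. The uniformity of such approximations for almost log-concave densities is developed by Jensen \cite[Chapter 6]{Je}, and our local condition on $g''$ is a variant of the self-neglecting condition in \cite{BKR}.

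The other two results need different arguments. An unbounded perturbation may concentrate the tilted law near a lattice, so that no local limit theorem is available. For the second result we move only the largest and the smallest summand. For the third we show that either a smoothed local limit theorem holds, or many summands lie in a set of very small length, and that the same bound follows in both cases.

Section 2 fixes the notation. Sections 3 and 4 state the results for bounded and unbounded perturbations, with examples. Section 5 draws a consequence for the paths of the walk. The proofs of the results in Sections 3 and 4 are in the Appendix.

\section{Notation and hypotheses}

Throughout, $X$ has density
\[
p(x)=c\exp\bigl(-g(x)-q(x)\bigr),\qquad x>0,
\]
where $g$ is positive and convex on $(0,\infty)$ and $g(x)/x\to\infty$ as $x\to\infty$. In particular $g$ increases on some interval $[x_*,\infty)$. For $N>0$, let $\cQ_N$ be the class of Borel functions $q$ which are bounded on bounded sets and satisfy
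\[
\limsup_{x\to\infty}\frac{|q(x)|}{\log g(x)}\le N .
\]
We always assume that $q\in\cQ:=\bigcup_N\cQ_N$.

We write $P_C$ and $E_C$ for probability and expectation given $C$. Further, $\varphi$ is the standard normal density, $|B|$ is the Lebesgue measure of $B$, and $L:=\log n$. The letter $K$ denotes positive constants which may depend on $g$, $q$ and $N$ and may change from line to line.

For $a>EX$, let $t=t(a)>0$ be such that the tilted density
\[
\pi^a(x):=e^{tx}p(x)/Ee^{tX}
\]
has mean $a$. Its law is $\Pi^a$ and its variance is $s^2$. We put
\[
\psi_a(x):=g(x)-g(a)-t(x-a).
\]

The convexity of $g$ between $y$ and $x$ is measured by
\[
J(y,x):=g(x)+g(y)-2g\Bigl(\frac{x+y}2\Bigr).
\]
Since the right derivative of $g$ is nondecreasing, $J(y,x)$ does not decrease when the interval $[y,x]$ is enlarged. Moreover
\begin{equation}\label{chord}
0\le\lambda g(x)+(1-\lambda)g(y)-g(\lambda x+(1-\lambda)y)\le J(y,x),\qquad0\le\lambda\le1,
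\end{equation}
because a nonnegative concave function on $[0,1]$ is at most twice its value at $1/2$.

Finally, let $R_n\to\infty$. We say that $g$ is \emph{locally quadratic on the scale $R_n$} if $g$ is twice differentiable for large $x$, if $\sigma_n:=g''(a_n)^{-1/2}$ is finite with $\sigma_nR_n=o(a_n)$, and if for every $A>0$
\begin{equation}\label{LQ}
\lim_{n\to\infty}\ \sup_{|z|\le AR_n}\bigl|\sigma_n^2\,g''(a_n+\sigma_nz)-1\bigr|=0 .
\end{equation}
This is assumed only where it is stated.

\section{Localization for densities associated to convex functions}

In this section $q$ is bounded. The log-concave case is $q=0$.

\begin{lemma}\label{lemT}
Let $q$ be bounded. There are $K$ and $a_0$ such that, for all $a\ge a_0$ and $x>0$,
\begin{gather}
K^{-1}e^{-\psi_a(x)}\le s\,\pi^a(x)\le Ke^{-\psi_a(x)},\label{T1}\\
\psi_a(x)\ge\frac{|x-a|}{Ks}-K,\label{T2}
\end{gather}
and $ts\ge1/K$.
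\end{lemma}

\begin{theorem}\label{thmA}
Let $q$ be bounded. There are $K$ and $a_0$ such that, for all $n\ge1$, all $a\ge a_0$ and all Borel sets $B$,
\[
\Bigl|P\bigl(X_i\notin B\text{ for all }i\le n\bigm|S_1^n>na\bigr)-e^{-n\Pi^a(B)}\Bigr|\le\frac K{\sqrt n}.
\]
In particular, for arbitrary $a_n\to\infty$ and $\epsilon_n>0$, property \eqref{DLP} holds if and only if
\[
n\,\Pi^{a_n}\{x:|x-a_n|\ge\epsilon_n\}\longrightarrow0 .
\]
\end{theorem}

The transition takes place at a single width.

\begin{corollary}\label{corA}
Let $q$ be bounded, let $a_n\to\infty$, and put
\[
r_n:=\sup\{|x-a_n|:\ x>0,\ \psi_{a_n}(x)\le\log n\}.
\]
Then $D_n/r_n\to1$ in $P_C$-probability. If $g$ is locally quadratic on the scale $\sqrt{\log n}$, then $r_n\sim\sqrt{2\log n/g''(a_n)}$.
\end{corollary}

\begin{example}
Let $g(x)=e^x$ and let $q$ be bounded. As soon as $a_n-\log\log n\to\infty$, the critical width is $r_n\sim e^{-a_n/2}\sqrt{2\log n}$, which tends to $0$.
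\end{example}

\begin{corollary}\label{corW}
Let $k>1$, let $q$ be bounded, and let $g(x)=x^k$ or $g(x)=x^k-(k-1)\log x$; this includes the Weibull density of shape $k$. Then \eqref{DLP} holds for some $\epsilon_n=o(a_n)$ if and only if $a_n^k/\log n\to\infty$, and in that case
\[
r_n\sim\sqrt{\frac{2\log n}{k(k-1)\,a_n^{k-2}}}.
\]
It holds for some $\epsilon_n\to0$ if and only if $a_n^{k-2}/\log n\to\infty$.
\end{corollary}

\section{Localization for densities associated to non-convex functions}

We now allow any $q\in\cQ$. For $n\ge3$ and $0<\epsilon<a$ define
\[
J_n(a,\epsilon):=\min\Bigl\{J\Bigl(a-\frac\epsilon{n-1},\,a+\epsilon\Bigr),\ J\Bigl(a-\epsilon,\,a+\frac\epsilon{n-1}\Bigr)\Bigr\}.
\]

\begin{theorem}\label{thmB}
\textup{(i)} Let $q\in\cQ_N$. There are $K$ and $a_0$ such that, for all $n\ge3$, $a\ge a_0$ and $0<\epsilon<a$,
\begin{equation}\label{bound}
P\Bigl(\max_{i\le n}|X_i-a|\ge\epsilon\Bigm|S_1^n>na\Bigr)\le K\,\bigl(ng(a)\bigr)^{3N+5}\,e^{-J_n(a,\epsilon)/5}.
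\end{equation}
Hence \eqref{DLP} holds for every $q\in\cQ$ whenever $a_n\to\infty$, $0<\epsilon_n<a_n$ and
\begin{equation}\label{crit}
\log n+\log g(a_n)=o\bigl(J_n(a_n,\epsilon_n)\bigr).
\end{equation}

\textup{(ii)} Assume \eqref{BC1} and $0<\epsilon_n\le a_n/2$. If \eqref{crit} fails, then for every $\lambda\in(0,1)$ there is $q\in\cQ$ such that
\[
\liminf_{n\to\infty}P_C(D_n<\lambda\epsilon_n)=0 .
\]
\end{theorem}

Under the assumptions of (ii), the two parts give an equivalence: $D_n/\epsilon_n\to0$ in $P_C$-probability for every $q\in\cQ$ if and only if $\log g(a_n)=o(J_n(a_n,\delta\epsilon_n))$ for every $\delta\in(0,1)$. The necessity concerns the class $\cQ$ as a whole. A particular density may localize on a smaller scale.

\begin{remark}
Taking $\lambda=1/n$ in \eqref{chord} gives $H_n\le nJ_n(a_n,\epsilon_n)$. Thus \eqref{BC1} and \eqref{BC2} imply \eqref{crit}, and Theorem \ref{thmB} contains \cite[Theorem 6]{BC12}, without \eqref{BC3} and without differentiability. For $g(x)=x^k$ and $\epsilon_n=o(a_n)$, condition \eqref{crit} reads
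\[
\log n+\log a_n=o\bigl(a_n^{k-2}\epsilon_n^2\bigr),
\]
whereas \eqref{BC2} has $n\log a_n$ on the left.
\end{remark}

For locally quadratic $g$ the constant can be identified. For $\omega\ge0$ put
\[
\rho_n^+(\omega):=\sqrt{2\omega}+\sqrt{2\omega+2\log n},\qquad
\rho_n^-(\omega):=\sqrt{2(\log n-\omega)_+}.
\]

\begin{theorem}\label{thmC}
Let $a_n\to\infty$, and let $g$ be locally quadratic on the scale $R_n:=\sqrt{\log(ng(a_n))}$. Fix $N>0$, and put $\omega_n:=2N\log g(a_n)$ and $\rho_n^\pm:=\rho_n^\pm(\omega_n)$.

\textup{(i)} For every $q\in\cQ_N$ and every $\delta>0$,
\[
P_C\bigl(\rho_n^--\delta\rho_n^+\le D_n/\sigma_n\le(1+\delta)\rho_n^+\bigr)\longrightarrow1 .
\]

\textup{(ii)} There is $q\in\cQ_N$ such that $D_n/(\sigma_n\rho_n^+)\to1$ in $P_C$-probability along a subsequence.
\end{theorem}

If in addition $\log g(a_n)=o(\log n)$, the two bounds in (i) agree. Then $D_n/(\sigma_n\sqrt{2\log n})\to1$ in $P_C$-probability for each $q\in\cQ$.

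\begin{example}
Let $g(x)=x^k$ with $k>1$, and let $|q(x)|\le(\nu+o(1))\log x$ with $\nu>0$. Theorem \ref{thmC} applies whenever $a_n^k/\log n\to\infty$. For $a_n=n^\alpha$ with $\alpha>0$, the worst-case width is
\[
\Bigl(2\sqrt{\nu\alpha}+\sqrt{4\nu\alpha+2}\Bigr)\sqrt{\frac{\log n}{k(k-1)\,a_n^{k-2}}}.
\]
Conditions \eqref{BC1}--\eqref{BC3} require a width which is larger by a factor of greater order than $\sqrt n$.
\end{example}

\section{Application}

One motivation of \cite{BC12} is that steep portions of a random path should look like straight segments. For $0\le j<j+m\le n$, let $\Delta_{j,m}:=(X_{j+1}+\dots+X_{j+m})/m$ be a local slope. We call a sequence of random paths with $n$ steps \emph{straight at all scales} if $\max_{j,m}|\Delta_{j,m}/a_n-1|\to0$ in probability.

\begin{proposition}
Let $X$ be as in Corollary \ref{corW} and let $a_n\to\infty$. Cut an infinite unconditioned walk into consecutive blocks of $n$ steps, and consider the first block whose overall slope exceeds $a_n$. This block is straight at all scales if and only if $a_n^k/\log n\to\infty$. The same is true of a walk with $n$ steps conditioned on $C$.
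\end{proposition}

\begin{proof}
The blocks are i.i.d., so the selected block has law $P_C$. Each local slope is an average of summands and each summand is a local slope, hence $\max_{j,m}|\Delta_{j,m}-a_n|=D_n$. Corollaries \ref{corA} and \ref{corW} now give the claim.
\end{proof}

\section{Appendix}

We often omit the index $n$. Inequalities involving sequences are meant for large $n$.

\subsection{Proof of Lemma \ref{lemT}}

Let $f_0$ be the log-concave probability density proportional to $e^{tx-g(x)}\mathbf 1_{x>0}$. Since $q$ is bounded, $K^{-1}f_0\le\pi^a\le Kf_0$. Put $M:=\sup f_0$ and choose $x_0$ with $f_0(x_0)\ge M/2$. The set $\{f_0\ge M/(2e)\}$ is an interval containing $x_0$, of length at most $2e/M<6/M$. Hence $f_0(x_0\pm6/M)\le f_0(x_0)/e$, and log-concavity gives
\[
\pi^a(x)\le KMe^{-M|x-x_0|/6}.
\]
It follows that $|a-x_0|\le K/M$ and $s\le K/M$. Also $s\ge1/(KM)$, because $\pi^a\le KM$. Therefore the standardized density $f(z):=s\pi^a(a+sz)$ satisfies
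\begin{equation}\label{env}
f(z)\le Ke^{-|z|/K}.
\end{equation}

Since $f$ is centered and bounded by $K$, the integrals of $|z|f(z)$ over the two half-lines are equal and bounded below. In view of \eqref{env}, there are then points $z_-<0<z_+$ with $f(z_\pm)\ge1/K$. As $f$ is within a constant factor of a log-concave function, $f(0)\ge1/K$. Now \eqref{T1} follows from
\[
\pi^a(x)/\pi^a(a)=\exp\bigl(-\psi_a(x)-q(x)+q(a)\bigr),
\]
and \eqref{T2} follows from \eqref{T1} and \eqref{env}.

Finally, $t$ increases with $a$, so $a-1/t\ge x_*$ for large $a$. Then $\psi_a(a-1/t)\le1$, and \eqref{T2} yields $ts\ge1/K$.\qed

\subsection{Proof of Theorem \ref{thmA}}

We use the local Berry--Esseen bound in the form \cite[Theorem 1.1]{BG}. If $\xi_1,\dots,\xi_n$ are i.i.d.\ with mean $0$, variance $1$ and density at most $M$, then the density of $n^{-1/2}\sum\xi_i$ differs from $\varphi$, uniformly, by at most an absolute constant times $M^2E|\xi_1|^3/\sqrt n$.

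By enlarging $K$ we may take $n$ large. Put $\beta:=\Pi^a(B)$ and $F:=\{X_i\notin B\text{ for all }i\le n\}$.

\step1 Assume that $\beta\le L/n$. Let
\[
Z_i:=\frac{X_i-a}s,\qquad T:=\frac1{\sqrt n}\sum_{i=1}^nZ_i,\qquad\lambda:=ts\sqrt n,\qquad w(z):=\lambda e^{-\lambda z}\mathbf 1_{z>0}.
\]
Write $E_B$ for the expectation when the $X_i$ are i.i.d.\ with law $\Pi^a(\cdot\mid B^c)$. The change of measure from $p$ to $\pi^a$ gives
\begin{equation}\label{ratio}
P(F\mid S_1^n>na)=(1-\beta)^n\,\frac{E_B\,w(T)}{E_\emptyset\,w(T)}.
\end{equation}

Under $E_B$, the variable $Z_1$ has density at most $2f$. By \eqref{env} and H\"older's inequality, its mean $\mu$ and variance $v$ satisfy
\[
|\mu|+|v-1|\le K\beta^{4/5}\le Kn^{-3/4}.
\]
Hence, uniformly in $a$, $B$ and $z$, the density of $T$ at $z$ is
\[
v^{-1/2}\varphi\Bigl(\frac{z-\sqrt n\,\mu}{\sqrt v}\Bigr)+O(n^{-1/2})=\varphi(0)+O(z^2+n^{-1/2}).
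\]
The function $w$ is a probability density, and its second moment $2/\lambda^2$ is $O(1/n)$ by Lemma \ref{lemT}. So both expectations in \eqref{ratio} equal $\varphi(0)+O(n^{-1/2})$. Since $|(1-\beta)^n-e^{-n\beta}|\le n\beta^2$, the claim follows in this case.

\step2 If $\beta>L/n$, choose $B'\subset B$ with $\Pi^a(B')=L/n$. Step 1 applied to $B'$ gives $P(F\mid S_1^n>na)\le K/\sqrt n$, while $e^{-n\beta}\le1/n$.\qed

\subsection{Proof of Corollaries \ref{corA} and \ref{corW}}

Write $\psi=\psi_a$. This function is convex and $\psi(a)=0$, so $\psi(x)\ge L|x-a|/r$ when $|x-a|>r$. Also $\psi\ge-K$ everywhere. Integrating \eqref{T1} therefore gives $s\le Kr$, while \eqref{T2} gives $r\le KsL$. For $0<\delta<1/3$ we obtain
\[
n\Pi^a\{|x-a|\ge(1+\delta)r\}\le Kn\,\frac r{sL}\,e^{-(1+\delta)L}\le Kn^{-\delta}.
\]

Next choose $y$ with $\psi(y)\le L$ and $|y-a|\ge(1-\delta)r$. At the points $a+u(y-a)$ with $1-2\delta\le u\le1-\delta$, we have $\psi\le(1-\delta)L$. Hence
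\[
n\Pi^a\{|x-a|\ge(1-3\delta)r\}\ge\frac{\delta r}{Ks}\,n^\delta\longrightarrow\infty .
\]
By Theorem \ref{thmA}, $D_n/r_n\to1$ in $P_C$-probability.

If $g$ is locally quadratic on the scale $\sqrt L$, then for each $A$, uniformly for $|z|\le A\sqrt L$,
\begin{equation}\label{psiexp}
\psi(a+\sigma z)=\eta z+(1+o(1))z^2/2,\qquad\eta:=\sigma(g'(a)-t).
\end{equation}
The bound $\psi\ge-K$ at $z=\pm1$ shows that $|\eta|\le K$. Thus $r\sim\sigma\sqrt{2L}$, which completes the proof of Corollary \ref{corA}.

In Corollary \ref{corW} we have $g''(x)\sim k(k-1)x^{k-2}$, so $\sigma/a$ is of order $a^{-k/2}$. If $a^k/L\to\infty$, then $g$ is locally quadratic on the scale $\sqrt L$. This gives the formula for $r$, and $r=o(a)$. Conversely, suppose that $r=o(a)$. Then \eqref{psiexp} holds for $|z|\le1+2r/\sigma$, again with $|\eta|\le K$, and
\[
L<\psi(a+2r)\le K(1+r^2/\sigma^2)=o(a^k).
\]
By Corollary \ref{corA}, property \eqref{DLP} holds for some $\epsilon_n=o(a_n)$ exactly when $r_n=o(a_n)$, and for some $\epsilon_n\to0$ exactly when $r_n\to0$. Both equivalences follow.\qed

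\subsection{Proof of Theorem \ref{thmB}}

Put $N_1:=N+1$. Choose $a_0\ge2x_*$ such that $g(a_0)\ge1$ and
\[
\sup_{0<z\le x}|q(z)|\le N_1\log g(x)\qquad\text{for all }x\ge a_0 .
\]
Let $a\ge a_0$ and $C=\{S_1^n>na\}$. Denote by $X_-$, $X_+$ and $\bar X$ the minimum, the maximum and the mean of the sample. On $C$ put
\[
w:=\bar X-a,\qquad U:=J(X_-,X_+),\qquad V:=g(X_+)-g(X_+-w),\qquad Y:=U+2V .
\]
Since $X_+-w\ge a$, convexity gives
\begin{equation}\label{over}
0\le g(\bar X)-g(a)\le V .
\end{equation}

\step1 We prove that
\begin{equation}\label{mom1}
E_C\bigl[e^{Y/4}g(X_+)^{-3N_1}\bigr]\le n^2 .
\end{equation}
Let $\mathbf p$ be the joint density of the sample. For $i<j$, let $T$ be the linear map which replaces $x_i,x_j$ by $(3x_i+x_j)/4,\ (x_i+3x_j)/4$ and keeps the other coordinates. It has determinant $1/2$ and maps $C$ into $C$. By convexity it lowers $g(x_i)+g(x_j)$ by at least $J(x_i,x_j)/2$. Hence, on $C$,
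\[
\mathbf p(T\mathbf x)\ge\mathbf p(\mathbf x)\,e^{J(x_i,x_j)/2}\,g(x_+)^{-4N_1}.
\]
The integral of the left side over $C$ is at most $2P(C)$. Summing over the pairs, we get
\[
E_C\bigl[e^{U/2}g(X_+)^{-4N_1}\bigr]\le n^2 .
\]

Next consider the affine map which replaces $x_i$ by $x_i-(\bar x-a)$. It has determinant $1-1/n$ and maps $C\cap\{x_i=x_+\}$ into $C$. On that set it multiplies $\mathbf p$ by at least $e^Vg(x_+)^{-2N_1}$. Integrating and summing over $i$, we get
\[
E_C\bigl[e^Vg(X_+)^{-2N_1}\bigr]\le\frac n{1-1/n}\le n^2 .
\]
The Cauchy--Schwarz inequality now yields \eqref{mom1}.

\step2 We remove the factor involving $g(X_+)$. We have $\bar X=\lambda X_++(1-\lambda)X_-$ for some $\lambda\in[1/n,1]$. By \eqref{chord}, \eqref{over} and the positivity of $g$,
\[
g(X_+)\le n\bigl(g(\bar X)+U\bigr)\le n\,g(a)\,(1+Y).
\]
Since $(1+Y)^{3N_1}\le Ke^{Y/20}$, it follows from \eqref{mom1} that
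\begin{equation}\label{mom2}
E_C\,e^{Y/5}\le K\bigl(ng(a)\bigr)^{3N+5}.
\end{equation}

\step3 We show that $Y\ge J_n(a,\epsilon)$ on $C\cap\{\max_i|X_i-a|\ge\epsilon\}$.

If $X_-\le a-\epsilon$, then $C$ forces $X_+>a+\epsilon/(n-1)$, and so $U\ge J_n(a,\epsilon)$.

Suppose instead that $X_+\ge a+\epsilon$. Put $y:=a-\epsilon/(n-1)$, so that $y\ge a/2\ge x_*$. Then
\[
J(y,X_+)\ge J_n(a,\epsilon)\qquad\text{and}\qquad X_-\le\frac{n\bar X-X_+}{n-1}\le y+2w .
\]
If $X_-\le y$, then $U\ge J(y,X_+)$. Otherwise $g(y)\le g(X_-)$, and the midpoints $m:=(X_-+X_+)/2$ and $m':=(y+X_+)/2$ satisfy $0\le m-m'\le w$. Convexity gives
\[
g(m)-g(m')\le g(X_+)-g\bigl(X_+-(m-m')\bigr)\le V,
\]
and so $J(y,X_+)\le U+2V=Y$.

Markov's inequality and \eqref{mom2} now prove \eqref{bound}, hence (i).

\step4 We construct the perturbation for (ii). By \eqref{BC1} and the failure of \eqref{crit}, there is a subsequence along which $J:=J_n(a,\epsilon)$ satisfies $J+3L=O(\log g(a))$. Thin it so that the intervals $[a_n/2,3a_n/2]$ are disjoint and contained in $[x_*,\infty)$.

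For $n$ in this subsequence, choose the sign $\varsigma=\pm1$ such that $J$ corresponds to the interval with endpoints $a+\varsigma\epsilon$ and $a-\varsigma\epsilon/(n-1)$. Let $\ell$ be the affine function which agrees with $g$ at these endpoints, and let $\tau\ge0$ be its slope. By convexity and \eqref{chord}, $g\le\ell$ between the endpoints and $g\ge\ell-J$ everywhere. With $\eta:=(1-\lambda)/4$, put
\begin{align*}
W_1&:=\{a-\varsigma u\epsilon/(n-1):\ \lambda+\eta\le u\le\lambda+2\eta\},\\
W_2&:=\{a+\varsigma u\epsilon:\ \lambda\le u\le\lambda+3\eta\}.
\end{align*}
Define $q:=\ell-J-g-2L$ on $W_1$ and $q:=\ell-J-g-3L$ on $W_2$. Do this for each $n$ in the subsequence, and set $q:=0$ elsewhere.

On $W_1\cup W_2$ we have $|q|\le J+3L=O(\log g(a))$. Each point of this set is a convex combination of $a$ and an endpoint, with weight at least $\eta$ on $a$. At such a point $\ell\ge\eta\ell(a)\ge\eta g(a)$, so $g\ge\eta g(a)-J\ge\sqrt{g(a)}$. Therefore $q\in\cQ$.

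\step5 On $[a-\epsilon,a+\epsilon]$ we have $p=ce^{J-\ell}h$, where $h=n^2$ on $W_1$, $h=n^3$ on $W_2$, and $h\le1$ elsewhere. With $\kappa:=(ce^{J-\ell(a)})^n$, the joint density on $[a-\epsilon,a+\epsilon]^n$ is
\[
\kappa\,e^{-\tau(x_1-b)}\prod_{i=1}^nh(x_i),\qquad b:=na-\sum_{i\ge2}x_i ,
\]
and $C$ is the event $x_1>b$. Put $\Gamma(d):=\int_0^de^{-\tau v}\,dv$.

If $x_2,\dots,x_n\in W_1$, then $(b,b+\eta\epsilon)\subset W_2$, for either sign $\varsigma$. Integrating first in $x_1$ gives
\[
P(C)\ge\kappa\,n^3\,\Gamma(\eta\epsilon)\,\bigl(n^2|W_1|\bigr)^{n-1}.
\]
When $D_n<\lambda\epsilon$, no coordinate lies in $W_2$, so
\[
P(C,\ D_n<\lambda\epsilon)\le\kappa\,n^2\,\Gamma(2\epsilon)\,\bigl(n^2|W_1|+2\epsilon\bigr)^{n-1}.
\]
Since $\Gamma(2\epsilon)\le(2/\eta)\Gamma(\eta\epsilon)$ and $|W_1|=\eta\epsilon/(n-1)$, we conclude that
\[
P_C(D_n<\lambda\epsilon)\le\frac{2e^{2/\eta}}{\eta n}
\]
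along the subsequence. This proves (ii).\qed

\subsection{Proof of Theorem \ref{thmC}}

We first treat a perturbed Gaussian sample with a prescribed mean. Conditioning on the mean is understood as restricting the joint density to the corresponding hyperplane and normalizing.

\begin{proposition}\label{propG}
For each $n$, let $\omega\ge0$, $b\in\mathbb R$ and a Borel function $v:\mathbb R\to[0,\omega]$ be given, all depending arbitrarily on $n$. Let $P_b$ be the law of i.i.d.\ variables $Z_1,\dots,Z_n$ with density proportional to $e^{-z^2/2-v(z)}$, conditioned on having empirical mean $b$. Then, with $\rho:=\rho_n^+(\omega)$, for every $\delta\in(0,1)$,
\[
P_b\Bigl(\rho_n^-(\omega)-\delta\rho\le\max_{i\le n}|Z_i-b|\le(1+\delta)\rho\Bigr)\longrightarrow1 .
\]
In particular the convergence is uniform in $b$.
\end{proposition}

\begin{proof}
Multiplying the density by an exponential function does not change $P_b$. After translating $v$ we may therefore take $b=0$. By passing to subsequences, we may assume that the same case below occurs for every $n$. Put $r:=(1+\delta)\rho$ and $\Lambda:=L^2$, and note that
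\begin{equation}\label{rho}
\rho^2\ge8\omega+2L .
\end{equation}

\step1 We bound the difference of two coordinates. Under $P_0$, given $Z_3,\dots,Z_n$, the midpoint $m:=(Z_1+Z_2)/2$ is fixed and the density of $Z_2$ is at most $e^{2\omega-(z-m)^2}$. Hence, for $y\ge0$ and any Borel set $B$,
\begin{equation}\label{pair}
P_0(Z_1-Z_2\ge y,\ Z_2\in B)\le\min(1,|B|)\,e^{2\omega-y^2/4}.
\end{equation}
Since the coordinates sum to zero, $\max|Z_i|\ge r$ implies $Z_i-Z_j\ge r$ for some $i,j$. By \eqref{rho} and \eqref{pair}, this has probability at most $n^2e^{-4\delta\omega}$. If $\omega\ge\Lambda$, this bound tends to $0$ and $\rho_n^-(\omega)=0$, so the claim holds. From now on $\omega<\Lambda$.

\step2 We center the density. Choose $\theta$ and $\kappa$ such that $f(z):=\kappa e^{-v(z)}\varphi(z-\theta)$ is a probability density with mean $0$. Then $1\le\kappa\le e^\omega$, so
\begin{equation}\label{sand}
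e^{-\omega}\varphi(z-\theta)\le f(z)\le e^\omega\varphi(z-\theta).
\end{equation}
In the rest of this proof, $P$ and $E$ refer to i.i.d.\ variables $Z,Z_1,\dots,Z_n$ with density $f$, variance $s^2$ and characteristic function $\hat f$. Jensen's inequality gives $1\le Ee^{-\theta Z}\le e^{\omega-\theta^2/2}$. This proves the first bound below, and the others follow from it and \eqref{sand}:
\begin{equation}\label{tail}
|\theta|\le\sqrt{2\omega},\qquad E\bigl[1+|Z|^3;\,|Z|>\Lambda\bigr]\le n^{-2},\qquad s^2\le2\Lambda^2 .
\end{equation}

Put $T:=Z_2+\dots+Z_n$. For an event $F$ determined by $Z_2,\dots,Z_n$,
\begin{equation}\label{cost}
P_0(F)=\frac{E[f(-T);F]}{Ef(-T)}\le\frac{e^\omega P(F)}{f^{*n}(0)}.
\end{equation}
We distinguish whether or not
\begin{equation}\label{smooth}
|\hat f(u)|\le1-\Lambda/n\qquad\text{for all }u\in[\Lambda^{-2},\Lambda].
\end{equation}

\step3 We prove the upper bound when \eqref{smooth} holds. The inequality $1-|\hat f(u)|\le s^2u^2/2$ at $u=\Lambda^{-2}$ gives $s^2\ge2\Lambda^5/n$. Thus $\tau:=s\sqrt{n-1}$ satisfies $\Lambda^{5/2}\le\tau\le2\Lambda\sqrt n$, and \eqref{tail} gives $E|Z|^3\le2\Lambda s^2$. For $|u|\le\Lambda^{-2}$ we then have
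\[
\bigl|\hat f(u)-1+s^2u^2/2\bigr|\le s^2u^2/\Lambda,\qquad s^2u^2\le2\Lambda^{-2}.
\]
It follows that $\hat f(y/\tau)^{n-1}\to e^{-y^2/2}$ for each $y$, and that $|\hat f(y/\tau)|^{n-1}\le e^{-y^2/4}$ for $|y|\le\tau\Lambda^{-2}$.

Consider the smoothed density $\gamma(z):=E\varphi(z-T)$, whose Fourier transform is $e^{-u^2/2}\hat f(u)^{n-1}$. By \eqref{smooth}, the modulus of this transform has integral $O(e^{-\Lambda/2})=o(1/\tau)$ over $|u|\ge\Lambda^{-2}$. Fourier inversion and dominated convergence give
\[
\sup_z|\tau\gamma(z)-\varphi(z/\tau)|\longrightarrow0 .
\]
As $\theta=o(\tau)$, we get
\begin{equation}\label{gam}
\gamma(-\theta)\sim\sup_z\gamma(z)\sim\varphi(0)/\tau .
\end{equation}

The variable $T$ falls in any given unit interval with probability at most $\sup\gamma/\varphi(1)$. Under $P_0$ we have $Z_1=-T$. The equality in \eqref{cost}, the definition of $f$ and \eqref{gam} therefore show that, for $h\ge0$,
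\[
P_0(|Z_1-\theta|\ge h)\le e^\omega\,\frac{E[\varphi(T+\theta);\,|T+\theta|\ge h]}{\gamma(-\theta)}
\le Ke^\omega\sum_{j\ge0}\varphi(h+j)\le Ke^{\omega-h^2/2},
\]
with $K$ absolute. Take $h:=\sqrt{2\omega+2L}+\delta\rho$. Then $h+|\theta|\le r$, and a union bound gives $P_0(\max|Z_i|\ge r)\le Kn^{-\delta^2}$.

\step4 We prove the upper bound when \eqref{smooth} fails. There are then $u\in[\Lambda^{-2},\Lambda]$ and $\alpha\in\mathbb R$ with $E[1-\cos(uZ-\alpha)]<\Lambda/n$. Let
\[
B:=\{z\in[-\Lambda,1]:\ 1-\cos(uz-\alpha)\le\Lambda^3/n\}.
\]
This set consists of $O(1+u\Lambda)$ intervals, each of length $O(\Lambda^{3/2}n^{-1/2}/u)$. Hence
\[
|B|\le\Lambda^4n^{-1/2}.
\]
Since $Z$ is centered, \eqref{tail} gives
\[
P(Z>1)\le E\max(Z,0)=E\max(-Z,0)\le\Lambda P(-\Lambda\le Z\le1)+n^{-2}.
\]
Therefore $P(-\Lambda\le Z\le1)\ge(1-2n^{-2})/(1+\Lambda)$. By Markov's inequality, the cosine condition in $B$ removes probability at most $\Lambda^{-2}$. Thus $P(Z\in B)\ge1/(2\Lambda)$.

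Let $F$ be the event that fewer than $n/(8\Lambda)$ of $Z_2,\dots,Z_n$ lie in $B$. Chernoff's bound gives $P(F)\le e^{-n/(32\Lambda)}$. To use \eqref{cost} we need a crude lower bound on $f^{*n}(0)$. Let $j:=\lceil\sqrt n\rceil$. By \eqref{sand},
\[
f^{*j}(x)\ge e^{-j\omega}j^{-1/2}\varphi\bigl((x-j\theta)/\sqrt j\bigr).
\]
By Chebyshev's inequality, the sum of the other $n-j$ variables lies in $[-2\Lambda j,2\Lambda j]$ with probability at least $1/2$. Since $\omega\le\Lambda$ and $|\theta|\le\Lambda$, we obtain $f^{*n}(0)\ge\exp(-6\Lambda^2\sqrt n)$. Hence $P_0(F)\to0$.

Outside $F$, a coordinate $Z_i\ge r$ exceeds at least $n/(8\Lambda)$ coordinates lying in $B$ by $r-1$ or more. Counting such pairs and using \eqref{pair}, we get
\[
P_0(\max Z_i\ge r)\le P_0(F)+\frac{8\Lambda}n\,n^2\,|B|\,e^{2\omega-(r-1)^2/4}.
\]
By \eqref{rho}, $(r-1)^2\ge(1+\delta)\rho^2\ge8\omega+2(1+\delta)L$. So the last term is at most $8\Lambda^5n^{-\delta/2}$, which tends to $0$. The same argument applies to the variables $-Z_i$.

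\step5 We prove the lower bound, by the usual device of splitting off a component of the law. If $L-\omega\le\delta^2L$, then $\rho_n^-(\omega)\le\delta\rho$ and there is nothing to prove. Otherwise $m:=ne^{-\omega}/4$ is at least $n^{\delta^2}/4$. By \eqref{sand},
\[
|\hat f(u)|\le1-e^{-\omega}\bigl(1-e^{-u^2/2}\bigr),
\]
so \eqref{smooth} holds. Then \eqref{sand} and \eqref{gam} give $f^{*n}(0)\ge e^{-\omega}\gamma(-\theta)\ge n^{-2}$.

Given the sample, mark each index $i$ independently with probability $e^{-\omega}\varphi(Z_i-\theta)/f(Z_i)$. Under $P$ the marks are i.i.d.\ with probability $e^{-\omega}$. Formula \eqref{cost} remains valid for events which also involve the marks of $2,\dots,n$. With Chernoff's bound, it shows that there are fewer than $m$ marks with $P_0$-probability at most $n^3e^{-m/4}$, which tends to $0$.

Under $P_0$, given the marks and the unmarked values, the marked values are i.i.d.\ normal variables of variance $1$ conditioned on their sum. The range of a normal sample is independent of its sum. So the range of the marked values is distributed as that of an unconditioned normal sample of the same size. With probability tending to $1$, it is therefore at least $2(1-\delta/2)\sqrt{2\log m}$. Finally, $\max|Z_i|$ is at least half of this range, and $\sqrt{2\log m}\sim\rho_n^-(\omega)\le\rho$. This gives the lower bound.
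\end{proof}

We turn to the theorem. Write $\rho:=\rho_n^+$, which has the same order as $R$.

\step1 We describe $g$ near $a$. Put $\mu:=\sigma g'(a)$. By \eqref{LQ}, for each $A$, uniformly for $|z|\le AR$,
\begin{equation}\label{gexp}
g(a+\sigma z)=g(a)+\mu z+(1+o(1))z^2/2 .
\end{equation}
For every $A$ we have $0\le\sigma g'(a-A\sigma R)=\mu-(1+o(1))AR$, so $\mu/R\to\infty$. Then $0<g(a-A\sigma R)=g(a)-(1+o(1))A\mu R$ for every $A$, so $\mu R=o(g(a))$. Consequently
\begin{equation}\label{gflat}
g(a+\sigma z)\sim g(a)\qquad\text{uniformly for }|z|\le AR .
\end{equation}

\step2 We confine the sample to a window. Put $Z_i:=(X_i-a)/\sigma$, and let $\bar Z$ be their mean. Fix $A$ with $A^2>20(3N+6)$ and $AR\ge4\rho$. By \eqref{gexp}, $J_n(a,A\sigma R)\ge(1+o(1))A^2R^2/4$. Hence \eqref{bound} shows that the event $G:=\{\max|Z_i|<AR\}$ satisfies $P_C(G)\to1$.

Moreover, on $C$ we have $0<\mu\bar Z\le g(\bar X)-g(a)\le Y$ by \eqref{over}, and $Y/R^2$ is bounded in $P_C$-probability by \eqref{mom2}. Since $\mu/R\to\infty$, it follows that $\bar Z/\rho\to0$ in $P_C$-probability.

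\step3 We prove (i). By \eqref{gflat}, $|q(a+\sigma z)|\le\omega/2+o(R^2)$ for $|z|\le AR$. Together with \eqref{gexp}, this shows that on $[-AR,AR]$ the density of $Z_1$ is proportional to $\exp(-\mu z-z^2/2-v(z))$, where $0\le v\le\omega'$ and $\omega'=\omega+o(R^2)$. Extend $v$ by $0$ outside the window, and note that $\rho_n^\pm(\omega')=\rho_n^\pm+o(\rho)$.

Let $\delta\in(0,1)$ and $0<b\le\delta\rho$. The law of $(Z_1,\dots,Z_n)$ given $G$ and $\bar Z=b$ is exactly $P_b(\cdot\mid G)$, with $P_b$ as in Proposition \ref{propG}. The event in that proposition, taken with $\omega'$, is contained in $G$. So its probability under $P_b(\cdot\mid G)$ is at least its probability under $P_b$, which tends to $1$ uniformly in $b$. Integrating over $b$ and using Step 2 proves (i) with $3\delta$ in place of $\delta$.

\step4 We construct the perturbation for (ii). Let $\bar g(x):=\inf_{y\ge x}g(y)$, which equals $g(x)$ for large $x$. The functions $\bar g$ and $g-\bar g$ are convex, and $u\mapsto u-N\log(N+u)$ is convex and increasing on $[0,\infty)$. Therefore
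\[
g_0:=g-N\log(N+\bar g)
\]
is convex.

Put $\theta:=\sqrt{2\omega}$ and $d:=\rho/\sqrt L$. Then $\theta\to\infty$, and
\begin{equation}\label{ids}
2\theta\le\rho\le2\theta+\sqrt{2L},\qquad d=o(\theta),\qquad\rho(\rho-2\theta)=2L .
\end{equation}
Take a subsequence of large indices along which the intervals $[a_n/2,3a_n/2]$ are disjoint. For each $n$ in it, replace $g_0$ on $[a-\sigma d,\,a+2\sigma\theta]$ by its chord $\ell$. The resulting function $\tilde g$ is convex. Put $q:=\tilde g-g$.

By \eqref{gflat}, the function $\log(N+\bar g(a+\sigma z))$ has oscillation $o(1)$ for $|z|\le AR$. The remainder formula for linear interpolation, applied to $g$, then gives, uniformly for $-d\le z\le\rho$,
\begin{equation}\label{interp}
(g_0-\ell)(a+\sigma z)=(1+o(1))\,\frac{(z+d)(z-2\theta)}2+o\Bigl(1+\frac{|z|}\theta\Bigr).
\end{equation}
On the modified interval we thus have $0\le\tilde g-g_0\le(1+o(1))\theta^2/2=(2N+o(1))\log g(a)$. With \eqref{gflat}, this shows that $q\in\cQ_N$.

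\step5 The density proportional to $e^{-\tilde g}$ is log-concave. After adding a constant to make $\tilde g$ positive, we may apply Lemma \ref{lemT} and Corollary \ref{corA} to $\tilde g$ with zero perturbation. Since $\tilde g(a)=\ell(a)$, the corresponding function $\psi_a$ has the form
\[
\psi_a(a+\sigma z)=\eta z+(\tilde g-\ell)(a+\sigma z)
\]
for some real $\eta$. Taking $z=-d$ and using \eqref{T2} gives $\eta\le K/d$. Hence, by \eqref{ids} and \eqref{interp},
\[
\psi_a(a+\sigma\rho)\le K\sqrt L+(1+o(1))L=(1+o(1))L .
\]
By convexity, $r_n\ge(1-o(1))\sigma\rho$ along the subsequence. Corollary \ref{corA} turns this into a lower bound for $D_n$, and (i) provides the matching upper bound. This proves (ii).\qed

\end{document}
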